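# The Support Size of SD-Envy-Free and SD-Efficient Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PS-Lottery algorithm of Aziz (2020) allocates $m$ items to $n$ agents by a lottery that is ex-ante SD-envy-free, ex-ante SD-efficient, and ex-post envy-free up to one item (EF1). Its support can be reduced to $nm+1$ allocations. We show that this bound is optimal up to a constant factor. For all $n\ge3$ and $m\ge5$, there are strict preferences under which every lottery with the two ex-ante properties uses $\Omega(nm)$ allocations, even if no ex-post fairness is required.

We then allow ex-ante SD-envy $\varepsilon$ and keep the other two properties. For strict preferences, $\lceil1/\varepsilon\rceil$ allocations suffice. We prove that $\Omega(1/\varepsilon)$ can be necessary for every $n\ge4$, given enough items. For $30n\le m\le2^n$, the worst-case support size is $\Theta(\min\{1/\varepsilon,nm\})$. Finally, if SD-efficiency is required only ex post, then ex-ante SD-envy-freeness and ex-post SD-EF1 can still force $\Omega(m/\log m)$ allocations for every $n\ge3$.

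## 1 Introduction

A lottery is easier to announce and audit when it has few possible outcomes. How few can a fair and efficient lottery have? How much is saved by tolerating a little envy? We study these questions for indivisible items.

Suppose three agents rank the items in the same order. We can deal the items into three bundles and draw one of the three cyclic assignments of bundles to agents. This lottery is envy-free in expectation, and each outcome is envy-free up to one item (EF1). It has three outcomes however many items there are. One might hope that a short list also suffices when the rankings differ.

Freeman, Shah, and Vaish [11] proved that ex-ante envy-freeness and ex-post EF1 are compatible for additive utilities. Aziz [1] obtained both by implementing the probabilistic serial (PS) rule of Bogomolnaia and Moulin [5]; see also [2]. His PS-Lottery algorithm needs only rankings, and its outcome is envy-free and efficient with respect to stochastic dominance (SD). He also observed that Carathéodory's theorem reduces the support to $nm+1$ allocations [1, Remark 1].

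Other guarantees are known to need far fewer allocations. Babaioff, Ezra, and Feige [3] combine ex-ante proportionality with half of the maximin share using $n$ allocations. Babaioff and Frosh [4] obtain stronger ex-post guarantees for three agents using six. Panchapakesan and Vaish [13, Corollary 3.1] note that, for fixed cardinal utilities, any lottery can be reduced to $n(n-1)+1$ allocations without changing any expected envy. None of these bounds depends on $m$. For the guarantees of PS-Lottery, the only earlier lower bound we know is the trivial bound $n$.

We prove three lower bounds, all on instances with strict preferences.

1. For $n\ge3$, ex-ante SD-envy-freeness and ex-ante SD-efficiency can force $\Omega(nm)$ allocations (Theorem 1). So the bound in [1] has the right order for every algorithm with these guarantees.
2. For $n\ge4$ and enough items, an ex-ante SD-efficient lottery over EF1 allocations can need $\Omega(1/\varepsilon)$ allocations to have SD-envy at most $\varepsilon$ (Theorem 2). A discrete version of PS-Lottery with equal probabilities matches this bound. Thus unequal probabilities save only a constant factor in the worst case.
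3. For $n\ge3$, ex-ante SD-envy-freeness, ex-post SD-EF1, and merely ex-post SD-efficiency can force $\Omega(m/\log m)$ allocations (Theorem 3).

Short decompositions of a *given* bistochastic matrix were studied by Brualdi [6] and by Dufossé and Uçar [9]. The last step in the proof of Theorem 2 uses Brualdi's idea of finding many positive entries of which one allocation can cover only a few. In our problem the matrix is not given, so the bound must hold for every matrix that the axioms permit. Cho [8] gave conditions under which the exact axioms permit only the PS outcome. We derive the restrictions we need directly, including for approximate envy-freeness and for ex-post efficiency.

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $O$ of $m$ items. Throughout, every agent ranks the items strictly. A *prefix* of an agent is the set of her $r$ best items, for some $0\le r\le m$. When utilities are mentioned, they are additive, positive, and consistent with the rankings.

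A *random allocation* is a nonnegative $n\times m$ matrix $p$ whose columns sum to one. It is *deterministic* if its entries are 0 or 1. We write $p_i(S)=\sum_{o\in S}p_{i,o}$ for the amount of $S$ that agent $i$ *holds*, and $p_G(S)=\sum_{i\in G}p_i(S)$ for a group $G$.

A *lottery of size* $K$ consists of distinct deterministic allocations $M^1,\dots,M^K$ with positive probabilities $\lambda_1,\dots,\lambda_K$. It has a property *ex ante* if $p=\sum_r\lambda_rM^r$ has it, and *ex post* if every $M^r$ has it.

**Fairness Properties.** An allocation $p$ is *$\varepsilon$-SD-envy-free* ($\varepsilon$-SD-EF) if
$$p_i(S)\ge p_j(S)-\varepsilon\qquad\text{for all } i,j\in N\text{ and all prefixes }S\text{ of }i.$$
Equivalently, under all consistent utilities, no agent's envy exceeds $\varepsilon$ times the value of her best item. The case $\varepsilon=0$ is *SD-envy-freeness* (SD-EF).

A deterministic allocation is *EF1* if any envy of one agent towards another vanishes when some item is removed from the envied bundle. It is *SD-EF1* if it is 1-SD-EF. This implies EF1 for all consistent utilities.

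**Efficiency Properties.** An allocation $p$ is *SD-efficient* if there is no $q\ne p$ with $q_i(S)\ge p_i(S)$ for all agents $i$ and all prefixes $S$ of $i$. Ex-ante SD-efficiency implies ex-post SD-efficiency. The next lemma is a form of the acyclicity criterion of [5].

**Lemma 1.**

*(i) Let $p$ be SD-efficient. If some agent holds part of $o$ and prefers $o'$ to $o$, then every agent who holds part of $o'$ prefers $o'$ to $o$.*

*(ii) Suppose the items can be ordered so that, whenever an agent holds part of an item, all items she prefers to it come earlier. Then $p$ is SD-efficient.*

*Proof.* If (i) failed, two agents would gain by exchanging equal small amounts of $o$ and $o'$.

For (ii), suppose $q$ dominates $p$, and let $o$ be the first item whose columns differ. For each $i$ with $p_{i,o}>0$, the prefix of $i$ ending at $o$ gives $q_{i,o}\ge p_{i,o}$. Both columns sum to one, so they are equal, a contradiction. ∎

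Our benchmark is the following result.

**Fact** (Aziz [1, Theorems 1 and 2, Remark 1]). *Every instance has a lottery of size at most $nm+1$ that is ex-ante SD-EF, ex-ante SD-efficient, and ex-post SD-EF1.*

**Block Profiles.** All our instances are built from a sequence of disjoint sets of items, called *blocks*. All agents agree on the ranking within each block. Each agent *attends* some blocks and *skips* the others. To obtain her ranking, cut the sequence after every block she attends, and move each attended block to the front of its piece. A final piece with no attended block is left unchanged.

**Example 1.** Take the blocks $\{1\},\{2,3\},\{4\},\{5,6\}$.

| Blocks attended | Ranking |
|---|---|
| all | $1\succ2\succ3\succ4\succ5\succ6$ |
| first and third | $1\succ4\succ2\succ3\succ5\succ6$ |
| second and fourth | $2\succ3\succ1\succ5\succ6\succ4$ |

Let $[X]$ be the union of block $X$ and all earlier blocks. We use two properties repeatedly.

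- **(B1)** If an agent attends $X$, then $[X]$ is one of her prefixes.
- **(B2)** Let $p$ be SD-efficient. Suppose an agent holds part of a block $X$ that she skips, and the next block she attends is $X'$. Then $X'$ is held entirely by agents who skip $X$ and whose next attended block is $X'$.

Property (B1) is immediate. Property (B2) follows from Lemma 1(i), since only those agents rank $X'$ above $X$.

**Padding.** We enlarge a *core* instance with $n_0$ agents and $m_0$ items to one with $n\ge n_0$ agents and $m$ items as follows. Core agents rank the new items last, and new agents rank them first.

**Lemma 2.** *Suppose $m/n-\varepsilon\ge m_0/n_0$. In every $\varepsilon$-SD-EF and SD-efficient allocation of the padded instance, only core agents hold core items.*

*Proof.* Since $O$ is a prefix of every agent, each agent holds at least $m/n-\varepsilon$ in total. So the core agents together hold at least $m_0$. If a new agent held part of a core item, some core agent would therefore hold part of a new item. This contradicts Lemma 1(i). ∎

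## 3 A Tight Bound for Exact Envy-Freeness

We construct a profile in which the axioms force $\Omega(n)$ agents to receive geometrically decreasing shares of $\Omega(m)$ items. Only an allocation of small probability can contribute to a small share, so each scale requires allocations of its own.

**Theorem 1.** *Let $n\ge3$ and $m\ge5$. Put $\gamma=\lfloor n/3\rfloor$, $T=\lfloor\gamma m/n\rfloor$, and $\rho=1/(6\gamma-2)$. There is a profile for which every ex-ante SD-EF and ex-ante SD-efficient lottery has size at least*
$$(1-\rho)(2\gamma-1)T=\Omega(nm).$$
*Moreover, every such lottery contains an allocation of probability at most $2\rho^T$.*

*Proof.* Note that $\gamma\ge n/5$, so $T\ge1$. The core has blocks $Y_1,\dots,Y_{2T}$. Odd-numbered blocks have one item, and even-numbered blocks have two. There are three groups of core agents:

- $H$ has $2\gamma-1$ agents, who attend every block;
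- $G_1$ has $\gamma$ agents, who attend the odd blocks;
- $G_0$ has one agent, who attends the even blocks.

The core has $3\gamma$ agents and $3T$ items. Pad it to $n$ agents and $m$ items. Let $p$ be SD-EF and SD-efficient. By Lemma 2, only core agents hold core items.

Write $G_k=G_{k\bmod2}$, $g_k=|G_k|$, $O_k=[Y_k]$, and $O_0=\emptyset$. Define
$$\Delta_0=0,\qquad \Delta_{2t-1}=2\rho^t,\qquad \Delta_{2t}=\frac{1-\rho^t}{\gamma},\qquad \tau_k=\Delta_0+\dots+\Delta_k.$$
Substitution gives, for $1\le k\le2T$,
$$|Y_k|=|H|\Delta_k+g_k(\Delta_k+\Delta_{k-1}).\tag{1}$$
Summing these identities gives
$$|O_k|=(|H|+g_k)\tau_k+g_{k+1}\tau_{k-1}\le3\gamma\tau_k.\tag{2}$$

We claim that, for $0\le k\le2T-1$, every agent in $H\cup G_k$ holds exactly $\tau_k$ of $O_k$. This is trivial for $k=0$. Let $k\ge1$. By induction, each member of $G_{k+1}=G_{k-1}$ holds $\tau_{k-1}$ of $O_{k-1}$.

Suppose $G_{k+1}$ holds part of $Y_k$. By (B2), it holds all of $Y_{k+1}$. So some $i\in G_{k+1}$ has
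$$p_i(O_{k+1})\ge\tau_{k-1}+\frac{|Y_{k+1}|}{g_{k+1}}>\tau_{k+1},$$
where the strict inequality follows from (1) and $\Delta_{k+1}>0$. By (B1) and SD-EF, every agent in $H\cup G_{k+1}$ holds more than $\tau_{k+1}$ of $O_{k+1}$. The agents in $H$ hold none of $Y_{k+1}$, so each of them holds more than $\tau_{k+1}$ of $O_k$. By SD-EF, so does each agent in $G_k$. Hence $|O_{k+1}|>3\gamma\tau_{k+1}$, contradicting (2).

Thus $G_{k+1}$ holds exactly $g_{k+1}\tau_{k-1}$ of $O_k$. The agents in $H\cup G_k$ share the rest equally, because $O_k$ is a prefix of each of them. By (2), each holds $\tau_k$. This proves the claim.

It follows that, for $t=1,\dots,T$, each agent in $H$ receives the single item of $Y_{2t-1}$ with probability exactly $\theta_t=2\rho^t$. Consider a lottery of size $K$ that implements $p$. Every allocation that gives this item to an agent in $H$ has probability at most $\theta_t$. Taking $t=T$ proves the last assertion of the theorem.

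For each $t$, these allocations have total probability $|H|\theta_t$. Therefore
$$|H|\,T\le\sum_{t=1}^T\ \sum_{r:\lambda_r\le\theta_t}\frac{\lambda_r}{\theta_t}
=\sum_{r=1}^K\ \sum_{t:\theta_t\ge\lambda_r}\frac{\lambda_r}{\theta_t}
\le K(1+\rho+\rho^2+\cdots)=\frac K{1-\rho}.\qquad∎$$

**Remark 1.** The bound is $(2/9-o(1))nm$ as $n,m\to\infty$. For $m=n$, it gives a profile in which every SD-EF and SD-efficient assignment needs $\Omega(n^2)$ terms in any Birkhoff decomposition. The last assertion of the theorem shows that a uniform draw from a list of allocations, with repetitions allowed, needs a list of length $n^{\Omega(m)}$.

**Remark 2.** The dependence on $m$ disappears if envy-freeness is required only for one known utility profile. Carathéodory's theorem, applied to envy vectors as in [13], then selects at most $n(n-1)+1$ of the PS-Lottery allocations. The resulting lottery remains ex-ante SD-efficient by Lemma 1(ii), with the items ordered by their finishing times in PS.

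## 4 Allowing a Little Envy

The shares used in Theorem 1 decrease exponentially, so that construction says little once a small amount of envy is allowed. We first record what can be achieved in that case. The procedure is the construction of [1], with continuous eating replaced by picking copies of items.

**Proposition 1.** *For every profile and every integer $K\ge1$, there is a lottery of size at most $K$ that is ex-ante $(1/K)$-SD-EF, ex-ante SD-efficient, and ex-post SD-EF1.*

*Proof.* Add dummy items, ranked last, until there are $cn$ items for some integer $c$. Make $K$ copies of each item. In a fixed cyclic order, let the agents pick their best remaining copy. Let $p_{i,o}$ be the fraction of the copies of $o$ picked by $i$.

Let $S$ be a prefix of $i$, and let $j\ne i$. Whenever $j$ picks from $S$, other than on her first turn, the preceding pick of $i$ was also from $S$. So $p$ is $(1/K)$-SD-EF. Ordering the items by the time their last copy is picked shows, by Lemma 1(ii), that $p$ is SD-efficient.

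Assign picks $(t-1)K+1,\dots,tK$ of agent $i$ to a representative $i_t$. This gives a $K$-regular bipartite multigraph between representatives and items. By Kőnig's theorem, it splits into $K$ perfect matchings, whose uniform mixture implements $p$. In each matching, if $j_{t+1}$ receives an item of $S$, then so does $i_t$, whose picks all came earlier. Hence each matching gives an SD-EF1 allocation. Deleting the dummy items preserves all three properties. ∎

Since $K$ unequal probabilities can have $2^K$ different subset sums, one might expect the envy to be reducible exponentially in $K$. The next theorem rules this out. We interpret $1/0$ as $\infty$.

**Theorem 2.** *Let $n\ge4$, $m\ge30n$, and $0\le\varepsilon\le1$. There is an instance in which every ex-ante $\varepsilon$-SD-EF, ex-ante SD-efficient, and ex-post EF1 lottery has size*
$$\Omega\left(\min\left\{\frac1\varepsilon,\ \frac{n^2m}{n+\log m}\right\}\right).$$
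*The implied constant is absolute.*

The idea is easiest to see in terms of eating. In each of many phases, a group $H$ finishes its items just before a group $C$ does, and then eats a little of the items of $C$. Doing so uses up the lead of $H$. Two further groups restore a small lead in the next phase, whose size we control through a string of block sizes. The axioms will force all these small shares to be positive, while EF1 will allow each allocation to contribute to at most two of them.

*Proof.* Call a pair of positive integers $(w,L)$ *admissible* if, with $R=2^L$ and $\ell=\lceil10L/w\rceil$,
$$4w\le n,\qquad 54Rw^2\varepsilon<1,\qquad \ell(R+1)\le m/n.\tag{3}$$
For each admissible pair we construct an instance that requires $Rw^2/2$ allocations. We choose the pair at the end.

**The instance.** For a string $b\in\{2,3\}^L$, define
$$\delta_0(b)=0,\qquad \delta_k(b)=\frac{b_k-\delta_{k-1}(b)}2\quad(1\le k\le L).$$
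By induction, $0\le\delta_k(b)\le3/2$. Also,
$$2^L\delta_L(b)=\sum_{k=1}^L(-1)^{L-k}2^{k-1}b_k.$$
If two strings first differ at position $k$, these integers differ modulo $2^k$. So the $R$ values $\delta_L(b)$ are distinct multiples of $1/R$. List the strings as $b^1,\dots,b^R$ in decreasing order of this value. Put $d_t=\delta_L(b^t)$ and $d_0=2$. Then
$$d_{t-1}-d_t\ge1/R\qquad(1\le t\le R).\tag{4}$$

The core consists of $R$ *phases*, followed by one last block $Y_0^{R+1}$ of $3w\ell$ items. Phase $t$ consists of the blocks
$$Y_0^t,\ Y_1^t,\dots,Y_L^t,\ Z_1^t,\dots,Z_w^t,$$
in this order. Write $Y^t=\bigcup_{k=0}^LY_k^t$ and $Z^t=\bigcup_{j=1}^wZ_j^t$. We set $|Z_j^t|=\ell$, and $|Y_k^t|=b_k^t$ for $k\ge1$. The size of $Y_0^t$ is chosen so that
$$|Y^1|=3w\ell-2,\qquad |Y^t|=3w\ell\quad(2\le t\le R).$$
This is possible because $w\ell\ge10L$.

There are four groups of $w$ core agents each:

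- the agents in $H$ attend every block;
- for $s\in\{0,1\}$, the agents in $A_s$ attend every $Y_0^t$, including $Y_0^{R+1}$, and every $Y_k^t$ with $k\equiv s\pmod2$;
- in $C=\{c_1,\dots,c_w\}$, agent $c_j$ attends $Z_j^t,\dots,Z_w^t$ in every phase.

Let $P_t$ be the set of items in the first $t$ phases, with $P_0=\emptyset$. It is a prefix of every agent in $H\cup C$, and $|P_t|=4w\ell t-2$ for $t\ge1$.

Pad the core to $n$ agents and $m$ items. Give the agents in $C$ utilities in $(1,1+1/m)$ for the items of $P_R$, and utilities in $(0,1/m)$ for the other items, consistently with their rankings. The other agents have arbitrary consistent utilities.

Let $p$ be $\varepsilon$-SD-EF and SD-efficient. The core has at most $\ell(R+1)-1/4\le m/n-\varepsilon$ items per agent. By Lemma 2, only core agents hold core items.

Put $\eta=w\varepsilon$, so that $\eta<1/108$. If $S$ is a prefix of all members of one of the four groups $G$, then pairing agents gives, for every other group $G'$,
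$$p_G(S)\ge p_{G'}(S)-\eta.\tag{5}$$
When working within phase $t$, we drop the superscript from its blocks and write $U_k=[Y_k]$, $Q_j=[Z_j]$, and $Q_0=U_L$.

**Claim 1.** *The agents in $A_0\cup A_1$ hold nothing from the blocks they skip.*

First suppose that a group $A\in\{A_0,A_1\}$ holds part of a skipped block $Y_k$ with $1\le k<L$. Let $A'$ be the other of the two groups, and put $a=p_A(U_{k-1})$. Since $A$ attends $Y_{k-1}$, (5) shows that $H$ and $A'$ each hold at most $a+\eta$ of $U_{k-1}$. By (B2), $A$ holds all of $Y_{k+1}$, which has at least two items. Hence (5) gives
$$p_H(U_k)=p_H(U_{k+1})\ge a+2-\eta,\qquad p_{A'}(U_k)\ge a+2-2\eta.$$
So $H$ and $A'$ together hold at least $4-5\eta>3$ of $Y_k$, which is impossible.

Any other skipped block in phase $t$ is $Y_L$ or some $Z_j$, and the next attended block is then $F=Y_0^{t+1}$. Suppose one of the two groups holds part of such a skipped block. By (B2), $A_0\cup A_1$ holds all of $F$. So one of these groups, say $A$, holds at least $|F|/2$ of $F$. By (5),
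$$p_H([F])-p_H(U_0)\ge p_A([F])-p_A(U_0)-2\eta\ge|F|/2-2\eta.$$
The left side is at most $3L+w\ell$, since $H$ holds none of $F$. As $|F|\ge3w\ell-3L$, we obtain $w\ell\le9L+4\eta<10L$. This contradiction proves Claim 1.

**Claim 2.** *In phase $t$, let $x=p_C(Y^t)$. Then*
$$\Bigl|\,3p_H(Q_0)-\bigl(|Q_0|-p_C(Q_0)\bigr)-d_t\,\Bigr|\le x/2+6\eta.$$

Put $h_k=p_H(U_k)$ and $\nu_k=|U_k|-p_C(U_k)$. Thus $\nu_k$ is the amount of $U_k$ held by $H\cup A_0\cup A_1$. Let $e_k=3h_k-\nu_k$. All three groups attend $Y_0$, so $|e_0|\le2\eta$.

Let $k\ge1$. One of $A_0,A_1$ attends $Y_k$, and its share of $U_k$ is within $\eta$ of $h_k$. The other attends $Y_{k-1}$ and holds none of $Y_k$ by Claim 1, so its share of $U_k$ is within $\eta$ of $h_{k-1}$. Hence $|2h_k+h_{k-1}-\nu_k|\le2\eta$. We also have
$$2e_k+e_{k-1}=3(2h_k+h_{k-1}-\nu_k)+b_k^t-p_C(Y_k).$$
Writing $\delta_k=\delta_k(b^t)$ and subtracting $2\delta_k+\delta_{k-1}=b_k^t$, we get
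$$|e_k-\delta_k|\le\tfrac12|e_{k-1}-\delta_{k-1}|+\tfrac12p_C(Y_k)+3\eta.$$
Induction on $k$ gives $|e_L-d_t|\le x/2+6\eta$. This proves Claim 2.

**Claim 3.** *Let $\varphi_t=p_H(Z^1\cup\dots\cup Z^t)$. For every $t\in\{1,\dots,R\}$:*

*(i) the agents in $C$ hold nothing from the blocks of phase $t$ that they skip;*

*(ii) $p_i(Z_j^t)>0$ for all $i\in H$ and all $j$;*

*(iii) $4\varphi_t\le2-d_t$.*

We use induction on $t$. Statement (iii) also holds for $t=0$, with $\varphi_0=0$. By Claim 1 and by (i) for the earlier phases, $p_C(P_{t-1})=w\ell(t-1)-\varphi_{t-1}$. Define
$$\sigma=p_C(P_{t-1})+w\ell=w\ell t-\varphi_{t-1},\qquad \Gamma=\frac{2-d_t-4\varphi_{t-1}}3.$$
Statement (iii) for $t-1$, together with (4) and (3), gives
$$\Gamma\ge\frac1{3R}>18w\eta.\tag{6}$$
Since $|Q_0|=4w\ell t-w\ell-2$, we have $|Q_0|-p_C(Q_0)+d_t=3\sigma-3\Gamma-x$. Claim 2 therefore yields
$$p_H(Q_0)\le\sigma-\Gamma+2\eta,\tag{7}$$
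and
$$p_H(Q_0)\ge\sigma-\Gamma-2\eta\quad\text{if }x=0.\tag{8}$$

*Proof of (i).* By (B2), if $c_j$ holds part of a skipped block of this phase, then she holds all of $Z_j$. So it suffices to show that no $c_j$ holds all of $Z_j$. Suppose otherwise, and take the smallest such $j$.

For $r<j$, agent $c_r$ holds none of $Z_j$. By minimality and (B2), she also holds none of $Y^t$. Since she attends $Z_j$,
$$p_{c_r}(Q_j)\ge p_{c_j}(Q_j)-\varepsilon\ge p_{c_j}(P_{t-1})+\ell-\varepsilon\ge p_{c_r}(P_{t-1})+\ell-2\varepsilon.$$
So each of these $j-1$ agents holds at least $\ell-2\varepsilon$ of $Z_1\cup\dots\cup Z_{j-1}$. Hence $H$ holds at most $2\eta$ of $Z_1\cup\dots\cup Z_j$, and (7) gives
$$p_H(Q_j)\le\sigma-\Gamma+4\eta.$$
On the other hand, $p_{c_j}(Q_j)\ge p_{c_j}(P_{t-1})+\ell\ge\sigma/w-\varepsilon$. The set $Q_j$ is a prefix of every agent in $H$, so $p_H(Q_j)\ge\sigma-2\eta$. Thus $\Gamma\le6\eta$, contradicting (6). This proves (i), and in particular $x=0$.

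*Proof of (ii).* Let $y_j=p_H(Q_j)/w$ for $0\le j\le w$. By (i) and Claim 1, the blocks $Z_1,\dots,Z_j$ are held only by $H$ and $c_1,\dots,c_j$. Therefore
$$wy_j+\sum_{r\le j}p_{c_r}(Q_j)=wy_0+\sum_{r\le j}\bigl(p_{c_r}(P_{t-1})+\ell\bigr).$$
Each term of the left sum is within $\varepsilon$ of $y_j$, and each term of the right sum is within $\varepsilon$ of $\sigma/w$. So $y_j$ is within $2j\varepsilon/(w+j)\le\varepsilon$ of
$$\bar y_j=\frac{wy_0+j\sigma/w}{w+j}=\frac\sigma w-\frac{\sigma-wy_0}{w+j}.$$
For each $i\in H$, it follows that $p_i(Q_j)$ is within $2\varepsilon$ of $\bar y_j$. By (6) and (7), $\sigma-wy_0\ge\Gamma-2\eta>16w^2\varepsilon$. Hence, for $1\le j\le w$,
$$p_i(Z_j)\ge\bar y_j-\bar y_{j-1}-4\varepsilon\ge\frac{\sigma-wy_0}{4w^2}-4\varepsilon>0.$$

*Proof of (iii).* Let $f=\varphi_t-\varphi_{t-1}$. Then $p_C(P_t)=\sigma-f$, and (8) gives $p_H(P_t)\ge\sigma-\Gamma-2\eta+f$. Since $P_t$ is a prefix of every agent in $C$, (5) gives $2f\le\Gamma+3\eta$. By (6),
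$$4\varphi_t\le4\varphi_{t-1}+2\Gamma+6\eta\le4\varphi_{t-1}+3\Gamma=2-d_t.$$
This completes the proof of Claim 3.

**Counting allocations.** Let $Z=Z^1\cup\dots\cup Z^R$, so that $|Z|=w\ell R$. Let $M$ be an EF1 allocation in a lottery that implements $p$. By Claims 1 and 3(i), $M$ gives all of $Z$ to $H\cup C$, and gives $C$ no other item of $P_R$.

We show that $H$ receives at most two items of $Z$. Suppose it receives at least one. Then some $c\in C$ receives at most $\ell R-1$ items of $P_R$, so her utility is less than $\ell R$. She values every item of $P_R$ above one, so EF1 implies that no agent receives more than $\ell R$ items of $P_R$. The $3w$ core agents outside $C$ thus receive at most $3w\ell R$ of these items. Since $|P_R|=4w\ell R-2$, group $C$ receives at least $w\ell R-2$ of them, as required.

By Claim 3(ii), for each of the $Rw^2$ triples $(i,j,t)$ with $i\in H$, some allocation in the lottery gives $i$ an item of $Z_j^t$. Each allocation does so for at most two triples. Hence the lottery has size at least $Rw^2/2$.

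**Choosing the parameters.** If $\varepsilon\ge1/108$, the theorem is trivial. Otherwise, let $w$ be the largest integer with $4w\le n$ and $108w^2\varepsilon<1$. The pair $(w,1)$ is admissible because $m\ge30n$. Let $L$ be the largest integer for which $(w,L)$ is admissible.

If $w<\lfloor n/4\rfloor$, then $108(w+1)^2\varepsilon\ge1$, and so $Rw^2=\Omega(1/\varepsilon)$. Otherwise $w\ge n/8$, and $(w,L+1)$ violates one of the last two conditions in (3). In the first case, $Rw^2\ge1/(108\varepsilon)$. In the second case,
$$\left(1+\frac{10(L+1)}w\right)(2R+1)>\frac mn.$$
Since $L\le\log_2m$, this gives $R=\Omega(m/(n+\log m))$. Thus $Rw^2=\Omega(n^2m/(n+\log m))$. ∎

Theorem 2, Proposition 1, and the Fact together give matching bounds.

**Corollary 1.** *Let $K(n,m,\varepsilon)$ be the smallest size that always suffices, under strict preferences, for a lottery that is ex-ante $\varepsilon$-SD-EF, ex-ante SD-efficient, and ex-post EF1.*

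*(i) For every $n\ge4$ and $0<\varepsilon\le1$, we have $\max_mK(n,m,\varepsilon)=\Theta(1/\varepsilon)$.*

*(ii) For $30n\le m\le2^n$ and $0\le\varepsilon\le1$, we have $K(n,m,\varepsilon)=\Theta(\min\{1/\varepsilon,nm\})$.*

## 5 Requiring Efficiency Only Ex Post

The preceding proofs apply (B2) to the expected allocation, which is not possible under ex-post efficiency alone. We now show that the support must still grow almost linearly with $m$ when the outcomes are SD-EF1, as those of PS-Lottery are. The final step is a standard count of subset sums, of the kind used for coin weighing [10] and for representing geometric progressions [12].

**Theorem 3.** *Let $n\ge3$, $m\ge6$, and $T=\lfloor m/3\rfloor-1$. There is a profile for which every ex-ante SD-EF, ex-post SD-efficient, and ex-post SD-EF1 lottery has size at least*
$$\frac T{\log_2(3T+1)}-1.$$

*Proof.* Take blocks $Y_1,\dots,Y_{T+1}$ of three items each. Everyone ranks any remaining items last. One agent attends the odd blocks, one attends the even blocks, and the other $n-2$ attend all blocks. Let $h$ be one of these $n-2$ agents. Write $O_k=[Y_k]$ and $O_0=\emptyset$.

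Let $M$ be a deterministic allocation that is SD-efficient and SD-EF1, and let $1\le k\le T$. Let $a$ be the agent who skips $Y_k$, and let $a'$ be the agent who skips $Y_{k+1}$. We claim that $a$ receives no item of $Y_k$.

Suppose she does. By (B2), she receives all of $Y_{k+1}$. With $z=M_a(O_{k-1})$, we have $M_a(O_{k+1})\ge z+4$. By SD-EF1,
$$M_h(O_k)=M_h(O_{k+1})\ge z+3,\qquad M_{a'}(O_k)\ge z+2.$$
Since $O_{k-1}$ is a prefix of $a$, each of $h$ and $a'$ receives at most $z+1$ of its items. So $h$, $a'$, and $a$ receive at least two, one, and one items of $Y_k$, respectively. This contradicts $|Y_k|=3$ and proves the claim.

Now consider a lottery of size $K$ with the stated properties, and let $p$ be its expectation. By SD-EF, the $n-1$ agents who attend $Y_k$ hold the same amount $\tau_k$ of $O_k$. Put $\tau_0=0$. By the claim, the remaining agent holds $\tau_{k-1}$ of $O_k$. Thus $(n-1)\tau_k+\tau_{k-1}=3k$ for $1\le k\le T$. Solving this recurrence gives
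$$p_h(Y_k)=\tau_k-\tau_{k-1}=\frac3n\left(1-(1-n)^{-k}\right).\tag{9}$$

For $I\subseteq\{1,\dots,T\}$, let $Y_I=\bigcup_{k\in I}Y_k$, and consider the vector
$$\bigl(|I|,\ M_h^1(Y_I),\dots,M_h^K(Y_I)\bigr)\in\{0,\dots,3T\}^{K+1}.$$
This vector determines $p_h(Y_I)=\sum_r\lambda_rM_h^r(Y_I)$. By (9), it therefore determines $\sum_{k\in I}(1-n)^{-k}$. That sum determines $I$: since $n-1\ge2$, each number $(n-1)^{-k}$ exceeds the sum of the finitely many later ones. Hence $2^T\le(3T+1)^{K+1}$. ∎

## 6 Conclusion

For three or more agents, no algorithm with the ex-ante guarantees of PS-Lottery can improve its worst-case support size by more than a constant factor. The table summarizes the worst-case sizes under strict preferences.

| Ex-ante fairness | SD-efficiency | Ex-post fairness | Range | Size |
|---|---|---|---|---|
| SD-EF | ex ante | none, EF1, or SD-EF1 | $n\ge3$, $m\ge5$ | $\Theta(nm)$ |
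| $\varepsilon$-SD-EF | ex ante | EF1 or SD-EF1 | $n\ge4$, $m$ unrestricted | $\Theta(1/\varepsilon)$ |
| $\varepsilon$-SD-EF | ex ante | EF1 or SD-EF1 | $30n\le m\le2^n$ | $\Theta(\min\{1/\varepsilon,nm\})$ |
| SD-EF | ex post | SD-EF1 | $n\ge3$, $m\ge6$ | $\Omega(m/\log m)$ and $O(nm)$ |

The lower bounds do not depend on the decomposition method. In particular, they also apply to lotteries obtained from the bihierarchy theorem of Budish, Che, Kojima, and Milgrom [7].

Several questions remain open. Theorem 2 does not cover three agents, and it leaves a gap of at most a factor $O(1+(\log m)/n)$ when $m>2^n$. The last row of the table is not known to be tight. Finally, all our lower bounds use efficiency. We do not know whether ex-ante SD-EF and ex-post SD-EF1 alone can always be achieved with a number of allocations that depends only on $n$.
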